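# Exact Facet Conditions for the Capacitated Multi-Layer Network Design Polytope with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benhamiche, Mahjoub, Perrot and Uchoa gave separate necessary conditions and sufficient conditions for the capacitated cutset inequalities to define facets of the polytope of the *Capacitated Multi-Layer Network Design with Unsplittable demands* (CMLND-U) problem. We close this gap, and we also characterize the flow-cutset and Min Set inequalities that define facets. We assume a complete virtual layer with at least three nodes and sufficiently many subbands. The physical layer need only connect the virtual nodes. A cutset inequality defines a facet exactly when its right-hand side is the bin packing number of the crossing commodities and two packing tests succeed. If this number exceeds the configuration LP bound, and the cut has at least as many arcs as crossing commodities, the inequality always lifts to a facet that implies it. The proofs rest on a general theorem that transfers facets from an aggregated single-layer polyhedron.

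*Keywords:* Multi-layer network design, polytope, facet, bin packing, lifting.

## 1. Introduction

In an optical multi-band network, traffic travels on subbands installed on virtual links, and each subband follows a path of fibres. A demand cannot be divided, even between two subbands of the same link. The number of subbands that a link needs is therefore the value of a bin packing problem.

Benhamiche et al. [6, 7] studied the polytope of the resulting CMLND-U problem. They considered capacitated cutset, flow-cutset, clique and Min Set inequalities, and used them in a branch-and-cut algorithm. All statement numbers and corrections below refer to their report [6]. For cutset inequalities they give two necessary conditions (Theorem 2) and five sufficient ones (Theorem 3). One of the latter asks that deleting any one crossing commodity saves a subband, which is very restrictive when demands are small. Their conditions for flow-cutset inequalities (Theorems 4 and 5) do not match either, and for Min Set II inequalities only sufficient conditions are stated (Theorem 7). We know of no sharper results for this polytope.

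Cutset and flow-cutset inequalities originate in network design with splittable flows [1, 8, 10]. In that setting, Raack et al. [15] show that facets of a cutset polyhedron carry over to the network when both shores of the cut are (strongly) connected. For unsplittable flows, single-arc relaxations are studied by Atamtürk and Rajan [2], Chen et al. [9] and Greening et al. [14]. In these three papers the capacities on an arc add up, so no bin packing occurs. The aggregated formulation with non-additive capacities, its arc-set polyhedron and the Min Set inequalities are due to Benhamiche et al. [5]. Bin packing right-hand sides on cuts are familiar from vehicle routing [11].

### Our contribution

We assume that the virtual graph is complete with at least three nodes, that the physical graph connects the virtual nodes, and that the number of subbands meets the bound of Section 2.1. Unlike [6], we do not need a complete physical graph. We prove the following.

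- **Transfer of facets (Theorem 1).** Consider an inequality in the variables summed over the subbands, with nonnegative design coefficients. It defines a facet if and only if it does so for the aggregated polyhedron and is not a homogeneous inequality on one arc.
- **Cutset inequalities (Theorem 2).** We give a necessary and sufficient facet condition. It contains Theorems 2 and 3 of [6], and yields facets on cuts where the inequality of [6] is never tight. Recognizing when the latter defines a facet is strongly NP-complete.
- **Lifted cutset inequalities (Theorem 3).** For cuts that need two or more subbands and have at least as many arcs as crossing commodities, we determine all facet-defining liftings with one coefficient per commodity. Such a lifting exists whenever the bin packing number exceeds the configuration LP bound.
- **Flow-cutset inequalities (Theorem 4).** We allow arbitrary nonnegative weights on the crossing commodities, and reduce the facet question exactly to the one for a single arc. For equal weights the criterion is explicit.
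- **Min Set inequalities (Theorem 5).** We give one necessary and sufficient condition for all slopes, covering Min Set I and Min Set II.

These characterizations also show that Example 2 and Theorems 5–7 of [6] need correction. We give small counterexamples.

Section 2 recalls the problem and its formulation. Section 3 presents the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. The capacitated multi-layer network design problem with unsplittable demands

### 2.1. Definition and notations

The virtual layer is a complete digraph $G_1=(V_1,A_1)$ with $|V_1|\ge3$. The physical layer is a digraph $G_2=(V_2,A_2)$. It contains a copy $u'$ of each $u\in V_1$, and a path from $u'$ to $v'$ for each $(u,v)\in A_1$. There is a set $W$ of subbands of capacity $C$ and a nonempty set $K$ of commodities. Commodity $k$ has an origin $o_k$, a destination $d_k\ne o_k$ and a value $0<D^k\le C$. The word "largest" refers to these values, with ties broken arbitrarily.

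One has to install subbands on the arcs of $G_1$ and route the commodities on them without splitting. Each installed subband needs a path in $G_2$, and copies of the same subband need arc-disjoint paths.

For a vector $\pi$ and a set $S$, write $\pi(S)=\sum_{k\in S}\pi_k$. Let $[r]=\{1,\dots,r\}$. A *bin* is a set $c\subseteq K$, possibly empty, with $D(c)\le C$. A *packing* of $S\subseteq K$ is a partition of $S$ into bins. It is *optimal* if it has the least possible number of bins, denoted $BP(S)$.

Let $\chi$ be the least number of classes in a partition of $A_1$ such that the arcs of each class have pairwise arc-disjoint paths in $G_2$. Then $\chi\le|A_1|$, and $\chi=1$ if $G_2$ is complete. **Throughout the paper we assume**
$$|W|>\chi\,BP(K).$$
In [6], $G_2$ is complete and $W$ is taken large enough to give each commodity its own subband. Our assumption then holds whenever $|W|>|K|$ or some two commodities fit in one subband.

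### 2.2. Integer linear programming formulation

We use the formulation of [6]. The variable $y_{ew}$ indicates that subband $w$ is installed on $e\in A_1$. The variable $x^k_{ew}$ indicates that commodity $k$ uses this subband, and $z^{ew}_a$ that the subband uses $a\in A_2$. The objective function plays no role here. A *solution* is a 0–1 vector $(x,y,z)$ such that

$$\sum_{e\in\delta^+_{G_1}(T)}\sum_{w\in W}x^k_{ew}\ge1\qquad k\in K,\ T\subset V_1,\ o_k\in T,\ d_k\notin T,\tag{1}$$

$$\sum_{w\in W}x^k_{ew}\le1\qquad k\in K,\ e\in A_1,\tag{2}$$

$$\sum_{k\in K}D^kx^k_{ew}\le Cy_{ew}\qquad e\in A_1,\ w\in W,\tag{3}$$

$$\sum_{a\in\delta^+_{G_2}(T)}z^{ew}_a\ge y_{ew}\qquad e=(u,v)\in A_1,\ w\in W,\ T\subset V_2,\ u'\in T,\ v'\notin T,\tag{4}$$

$$\sum_{e\in A_1}z^{ew}_a\le1\qquad w\in W,\ a\in A_2.\tag{5}$$

## 3. Associated polyhedron and valid inequalities

Let $P=P(G_1,G_2,K,C)$ be the convex hull of the solutions. The *aggregated variables* are
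$$X^k_e=\sum_{w\in W}x^k_{ew},\qquad Y_e=\sum_{w\in W}y_{ew}.$$
We write $X_e=(X^k_e)_{k\in K}$ and $K_e=\{k:X^k_e=1\}$. Sums over an arc set $E$ are denoted $X^k(E)$ and $Y(E)$.

A *plan* is a pair $(X,Y)\in\{0,1\}^{K\times A_1}\times\mathbb Z^{A_1}$ with two properties:

- $\{e:k\in K_e\}$ contains a path from $o_k$ to $d_k$, for each $k$;
- $Y_e\ge BP(K_e)$, for each $e$.

A plan is *lean* if $Y_e=BP(K_e)$ for all $e$. The convex hull $Q$ of the plans is a polyhedron, generated by the lean plans and the unit directions of the $Y_e$.

For $\emptyset\ne T\subsetneq V_1$, put
$$\Delta=\delta^+_{G_1}(T),\qquad K^+=\{k:o_k\in T,\ d_k\notin T\},\qquad B=BP(K^+),$$
and let $\varepsilon\in\{0,1\}^K$ be the incidence vector of $K^+$. Note that $|\Delta|\ge2$ and that $X^k(\Delta)\ge\varepsilon_k$ is valid.

Let $E$ be a single arc or a cut $\Delta$. An *$E$-plan* is a family $(X_e,Y_e)_{e\in E}$ of binary vectors and integers with $Y_e\ge BP(K_e)$. If $E=\Delta$, we also require $K^+\subseteq\bigcup_{e\in\Delta}K_e$. Let $Q_E$ be the convex hull of the $E$-plans. For a single arc this is the *arc-set polyhedron* of [5], which we denote by $R$.

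We consider inequalities
$$\sum_{e\in A_1}(\alpha_e\cdot X_e+\beta_eY_e)\ge\gamma,\qquad\text{with }\beta\ge0.\tag{6}$$
We call (6) *decomposable* if it involves only one arc and $\gamma=0$.

**Theorem 1.** *The polyhedra $P$, $Q$ and $Q_E$ are full dimensional. Let $(\alpha,\beta)\neq0$ and $\beta\ge0$.*

*(a) Inequality (6) defines a facet of $P$ if and only if it defines a facet of $Q$ and is not decomposable.*

*(b) Suppose that $\beta\ne0$ and that (6) involves only arcs of $E$, where $E$ is a single arc or a cut. Then (6) defines a facet of $Q$ if and only if it defines a facet of $Q_E$.*

*Proof.* See Appendix A. □

Part (b) is the analogue for this model of the lifting theorem of [15].

We use the usual facet criterion throughout. A valid inequality with nonzero left-hand side defines a facet of a full-dimensional polyhedron if and only if every equation satisfied by its tight points is a multiple of it.

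### 3.1. Capacitated cutset inequalities

The capacitated cutset inequality of [6] is
$$Y(\Delta)\ge\lceil D(K^+)/C\rceil.\tag{7}$$

A *cover* of $S$ is a finite family of bins, with repetitions allowed, whose union contains $S$. It has at least $BP(S)$ members. A *placement* of a cover of $K^+$ assigns each bin to an arc of $\Delta$, so that bins on the same arc are disjoint. A placement gives a $\Delta$-plan, in which $Y_e$ counts the bins on $e$ and $K_e$ is their union. Every $\Delta$-plan arises in this way. Hence
$$Y(\Delta)\ge BP(K^+)\tag{8}$$
is valid and has tight points. It implies (7).

**Definition 1.** *A set $S\subseteq K$ has* room *for $k\in K$ if some optimal packing of $S$ has a bin $c$ with $k\notin c$ and $D(c)+D^k\le C$.*

Here $k$ may belong to $S$. In that case we ask for space for a second copy of $k$, in another bin.

**Lemma 1.** *Let $S\subseteq K$ and $j,k\in K$.*

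*(a) If $k\notin S$, then $S$ has room for $k$ if and only if $BP(S\cup\{k\})=BP(S)$.*

*(b) Suppose that $S$ has a cover with $BP(S)$ bins such that $k$ lies in two of them, or $k\notin S$ and $k$ lies in one of them. Then $S$ has room for $k$.*

*(c) Suppose that $S$ has room for $k$ and $D^j\le D^k$. If $k\in S$ or $j\notin S$, then $S$ has room for $j$.*

*Proof.* For (b), delete $k$ from one bin $c$. The family still covers $S$. Deleting all surplus items leaves an optimal packing, and what remains of $c$ is the required bin. Part (a) follows from (b) and the definition.

For (c), let $c$ be the bin with space for $k$. If $j\notin c$, we are done. Otherwise $j\in S$, so $k\in S$, and $k$ lies in another bin $c'$. Move $k$ to $c$. Then $c'\setminus\{k\}$ avoids $j$ and has space for it. □

**Theorem 2.** *For any cut $\Delta$ and any $\gamma\in\mathbb R$, the following are equivalent.*

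*(i) $Y(\Delta)\ge\gamma$ defines a facet of $P$.*

*(ii) $\gamma=BP(K^+)$, and $K^+$ has room for every $k\in K$.*

*(iii) $\gamma=BP(K^+)>0$, the set $K^+$ has room for its largest commodity, and, if $K^+\neq K$, it has room for the largest commodity of $K\setminus K^+$.*

*Proof.* Statements (ii) and (iii) are equivalent by Lemma 1(c). Since $|\Delta|\ge2$, Theorem 1 allows us to work in $Q_\Delta$.

Assume (i). The inequality is valid and has tight points, so $\gamma=B$. For $k\in K$, the equation $X^k(\Delta)=\varepsilon_k$ is not a multiple of $Y(\Delta)=B$. Hence some tight $\Delta$-plan has $X^k(\Delta)>\varepsilon_k$. Lemma 1(b), applied to its $B$ bins, gives (ii).

Assume (ii), and let
$$\sum_{e\in\Delta}(\lambda_e\cdot X_e+\mu_eY_e)=\xi\tag{9}$$
hold at all tight $\Delta$-plans. Fix $k\in K$ and $e\in\Delta$. Take an optimal packing of $K^+$ and a bin $c$ as in Definition 1. Place $c$ on $e$ and the other bins on a second arc of $\Delta$. This plan is tight, and it remains a tight plan when $k$ is added to $K_e$. Thus $\lambda^k_e=0$. Placing a whole optimal packing on $e$ now gives $\mu_eB=\xi$ for every $e\in\Delta$. As $B>0$, equation (9) is a multiple of $Y(\Delta)=B$. □

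To recover Theorem 3 of [6], recall its hypotheses. The set $K^+$ is nonempty, (7) coincides with (8), and $BP(K^+\cup\{k\})=B$ for $k\notin K^+$. Each $k\in K^+$ fits in a subband with another commodity $j\in K^+$. Finally, $BP(K^+\setminus\{j\})=B-1$ for all $j\in K^+$. The last condition gives an optimal packing in which $j$ is alone, and this bin has space for $k$. So (ii) holds.

**Example 1.** Let $C=100$, and let $K=K^+$ consist of eleven commodities of value 26. Then $Y(\Delta)\ge4$ defines a facet, although no deletion of a commodity saves a subband. Inequality (7) reads $Y(\Delta)\ge3$ and is never tight.

**Remark 1.** Example 2 of [6] has $C=10$, three crossing commodities of value 6, and a further commodity of value 7. Contrary to the claim made there, $Y(\Delta)\ge3$ does not define a facet: the last commodity uses no arc of $\Delta$ in a tight solution.

For small demands, Theorem 2 gives a purely arithmetic test.

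**Corollary 1.** *Let $B_0=\lceil D(K^+)/C\rceil$, $\rho=D(K^+)-(B_0-1)C$ and $D_{\max}=\max_{k\in K}D^k$. If $B_0\ge2$ and $\rho\le C-B_0D_{\max}$, then (7) defines a facet of $P$.*

*Proof.* Pack $K^+$ one commodity at a time, starting with the largest, and open a new bin when the next commodity does not fit. At least $B_0$ bins are opened, and each of the first $B_0-1$ has load above $C-D_{\max}$. The hypothesis says that $D(K^+)\le B_0(C-D_{\max})$. So the remaining commodities fit in one bin and leave free space at least $D_{\max}$. This packing is optimal, and its last bin avoids the largest commodity of $K^+$. Apply Theorem 2(iii). □

The remainder $\rho$ lies in $(0,C]$, and the hypotheses of Theorem 3 of [6] force $\rho\le\min_{k\in K^+}D^k$. For fixed $B_0\geq 2$ and $D_{\max}/C\to0$, they cover a vanishing part of this range, while Corollary 1 covers all but a vanishing part.

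In general, the packing tests cannot be replaced by polynomial ones unless P = NP.

**Corollary 2.** *Deciding whether (7) defines a facet of $P$ is strongly NP-complete for instances with integer data, $G_2$ complete and $|W|=|K|+1$.*

*Proof.* Any packing of $K^+$ into $B_0$ bins is optimal. By Theorem 2(iii), two such packings suffice as a certificate.

For hardness, take an instance of 3-Partition [12], with $3n$ integers strictly between $C/4$ and $C/2$ and of sum $nC$. After doubling all data, these integers are at least 2. Let $K^+$ consist of them and one commodity of value 1. Add one commodity of value $C-1$ outside $K^+$. Then $B_0=n+1$.

If (7) defines a facet, some optimal packing of $K^+$ has $n+1$ bins, one of which has load at most 1. The $3n$ integers then fit in the other $n$ bins. Conversely, if they fit in $n$ bins, a last bin holding only the unit commodity passes both tests of Theorem 2(iii). □

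### 3.2. Lifted cutset inequalities

When $K^+$ lacks room for some commodity, it is natural to charge for extra crossings of the cut:
$$Y(\Delta)\ge B+\sum_{k\in K}\alpha_k\bigl(X^k(\Delta)-\varepsilon_k\bigr).\tag{10}$$
For $\alpha\ge0$, this inequality, together with (1) and $x\ge0$, implies (8).

For a cover $\mathcal C$ of $K^+$, let $m_k(\mathcal C)$ be the number of its bins that contain $k$. Define
$$\mathcal A=\{\alpha\in\mathbb R^K:\ \alpha\cdot(m(\mathcal C)-\varepsilon)\le|\mathcal C|-B\ \text{ for every cover }\mathcal C\text{ of }K^+\}.$$
Describing liftings by the vertices of such a set is an idea of Balas and Zemel [4]. The additional difficulty here is that one coefficient $\alpha_k$ must serve all the arcs of the cut.

**Theorem 3.** *The set $\mathcal A$ is a polyhedron with at least one vertex, and all its vertices are nonnegative. Suppose that $B\ge2$ and $|K^+|\le|\Delta|$. Then (10) defines a facet of $P$ if and only if $\alpha$ is a vertex of $\mathcal A$ and $\alpha(K^+)<B$.*

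*Proof.* See Appendix B. □

The hypothesis $|K^+|\le|\Delta|$ holds for every cut if no two commodities have the same origin–destination pair.

Let $B^*$ be the value of the configuration LP [13] for $K^+$. In dual form,
$$B^*=\max\{\alpha(K^+):\ \alpha\in\mathbb R_+^{K^+},\ \alpha(c)\le1\text{ for every bin }c\subseteq K^+\}\le B.$$

**Corollary 3.** *Suppose that $|K^+|\le|\Delta|$.*

*(a) If $B^*=B$, then (8) follows from (1) and valid inequalities that each involve one subband on one arc.*

*(b) If $B^*<B$, then every vertex $\alpha$ of $\mathcal A$ gives a facet (10) of $P$, with $\alpha\ge0$.*

*Proof.* (a) Let $\alpha$ attain $B^*$. The inequalities $\sum_{k\in K^+}\alpha_kx^k_{ew}\le y_{ew}$ are valid. Sum them over $\Delta\times W$ and use (1).

(b) Here $K^+\ne\emptyset$, so $B>B^*\ge1$. Let $\alpha$ be a vertex. An optimal packing together with any bin $c$ is a cover, whence $\alpha(c)\le1$. Since $\alpha\ge0$, we get $\alpha(K^+)\le B^*<B$, and Theorem 3 applies. □

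**Example 2.** Let $C=6$, $|\Delta|\ge4$ and $K=K^+=[4]$, with values $3,2,2,2$. Then $B=2$. A cover with two bins has $m_1=1$, so (8) is not a facet. This fact and $m_1\le|\mathcal C|$ show that $\alpha=(\frac12,0,0,0)\in\mathcal A$. The covers $\{\{1,2\},\{1,3\},\{1,4\}\}$ and $\{\{1,j\},\{2,3,4\}\}$, for $j=2,3,4$, are tight, so $\alpha$ is a vertex. Thus $2Y(\Delta)-X^1(\Delta)\ge3$ defines a facet.

**Example 3.** The hypothesis $|K^+|\le|\Delta|$ cannot be dropped from Theorem 3. Let $C=4$. Let $K^+$ consist of seven unit commodities, and let $K\setminus K^+=\{j\}$ with $D^j=2$. Every cover satisfies $4|\mathcal C|\ge7+2m_j$, and hence $|\mathcal C|\ge2+m_j/2$ by parity. Any unit commodity can be covered twice with two bins, and $j$ can be covered twice with three. So the vector with $\alpha_j=\frac12$ and all other entries zero is a vertex. But if $|\Delta|=2$, then (10) is the average of the two valid inequalities $Y(\Delta)\ge2+X^j_e$, $e\in\Delta$.

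### 3.3. Flow-cutset inequalities

Let $F,\overline F$ be a partition of $\Delta$ into nonempty sets. Let $\pi\in\mathbb R^K_+$ have nonempty support $S\subseteq K^+$. Consider
$$Y(F)+\sum_{k\in S}\pi_kX^k(\overline F)\ge\gamma.\tag{11}$$
The flow-cutset inequality of [6] is the case $S=K^+$, $\pi=\varepsilon$, $\gamma=\lceil D(K^+)/C\rceil$.

**Theorem 4.** *Inequality (11) defines a facet of $P$ if and only if*

*(i) $|F|\ge2$ and $\gamma=BP(S)$,*

*(ii) $S$ has room for its largest commodity,*

*(iii) $Y+\sum_{k\in S}\pi_k(1-X^k)\ge BP(S)$ defines a facet of the arc-set polyhedron $R$.*

*Proof.* See Appendix C. □

**Corollary 4.** *If $\pi_k=1$ for all $k\in S$, then (11) defines a facet of $P$ if and only if*

*(a) $|F|\ge2$ and $\gamma=BP(S)$,*

*(b) the largest commodity of $S$ fits in a subband with another commodity of $S$,*

*(c) $BP(S\setminus\{k\})=BP(S)-1$ for all $k\in S$, and $BP(S\cup\{k\})=BP(S)$ for all $k\notin S$.*

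*Proof.* The inequality in (iii) is now a Min Set I inequality, and (c) is the facet condition for it in [5, 6]. We include the short argument for $R$.

The inequality is valid because $BP(U)+|S\setminus U|\ge BP(S)$ for all $U\subseteq K$. Suppose that it defines a facet. Each $k\in S$ is missing from some tight set $U$, so $BP(S\setminus\{k\})\le BP(U)+|S\setminus U|-1=BP(S)-1$. Each $k\notin S$ belongs to some tight set $U$, so $BP(S\cup\{k\})\le BP(U)+|S\setminus U|=BP(S)$. This gives (c). Conversely, under (c), the set $S$ and the sets differing from it in one commodity give $|K|+1$ affinely independent tight points.

Finally, (ii) implies (b), since the bins of an optimal packing are nonempty. Under (c), any given commodity of $S$ is alone in some optimal packing, so (b) implies (ii). □

**Remark 2.** Theorem 5 of [6] allows $|F|=1$, but this case never gives a facet. For instance, let $K=K^+$ consist of three commodities of value $C/2$, and let $F=\{e\}$. The hypotheses of that theorem hold. Yet $Y_e+\sum_kX^k(\overline F)\ge2$ is the sum of the valid inequality $Y_e-\sum_kX^k_e\ge-1$ and three constraints (1).

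### 3.4. Min Set inequalities

Let $S\subseteq K$ be nonempty, and number the commodities so that $S=[s]$ and $D^1\le\dots\le D^s$. For $e\in A_1$ and real numbers $q>0$ and $p$, consider
$$\sum_{k\in S}X^k_e\le qY_e+p.\tag{12}$$
Min Set I inequalities have $q=1$, and Min Set II inequalities have integer $q\ge2$. Among the $r$-subsets of $S$, the set $[r]$ minimizes $BP$. So (12) is valid if and only if
$$p\ge p^*:=\max_{0\le r\le s}\bigl(r-q\,BP([r])\bigr).$$

Call the maximizers $r_1<\dots<r_t$ the *levels*. The *segments* are the intervals $\{r_i+1,\dots,r_{i+1}\}$, for $1\le i<t$. For $1\le r,j<s$, put
$$U(r,j)=\begin{cases}[r+1]\setminus\{j\}&\text{if }j\le r,\\ [r-1]\cup\{j+1\}&\text{if }j>r.\end{cases}$$
Say that $j$ and $j+1$ are *linked* if $BP(U(r,j))=BP([r])$ for some level $r$ with $0<r<s$. Cutting $[s]$ between all unlinked neighbours divides it into intervals, which we call *blocks*. Exchanges of this kind go back to the study of knapsack facets [3].

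**Theorem 5.** *Inequality (12) defines a facet of $R$ if and only if*

*(i) $p=p^*$,*

*(ii) either $S=K$, or the largest commodity $k$ of $K\setminus S$ satisfies $BP([r]\cup\{k\})=BP([r])$ for some level $r$,*

*(iii) each block can be assigned a segment that meets it, with distinct blocks receiving distinct segments.*

*It defines a facet of $P$ if and only if, in addition, $p>0$.*

*Proof.* See Appendix D. □

The criterion uses $O(s^2)$ values of $BP$. With $\pi_k=1/q$ on $S$, it also makes Theorem 4 explicit for equal weights.

**Example 4.** Let $C=14$ and $q=3$. Let $K=S$ consist of eight commodities of value 2 and five of value 5. Then $p^*=4$, and the levels are $7,10,13$. All neighbours are linked except 8 and 9, for which $D(U(7,8))=17>C$ and $D(U(10,8))=29>2C$. The blocks $[8]$ and $\{9,\dots,13\}$ meet the segments $\{8,9,10\}$ and $\{11,12,13\}$, respectively. So $\sum_kX^k_e\le3Y_e+4$ defines a facet. Theorem 7 of [6] does not apply, since it requires all subsets of some size $r<s$ to be tight.

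**Example 5.** Let $K=K^+=S$ consist of five commodities of value $C/3$, and let $q=2$. The levels are 3 and 5, and there is one block. By Theorems 4 and 5, $Y(F)+\frac12\sum_kX^k(\overline F)\ge2$ defines a facet whenever $|F|\ge2$. It dominates the flow-cutset inequality of [6], which has coefficient 1 in place of $\frac12$.

**Remark 3.** Theorem 6 of [6] needs the condition $p>0$. If $K=S$ consists of two commodities that do not fit together, its hypotheses hold, but $X^1_e+X^2_e\le Y_e$ is decomposable. Theorem 7 of [6] can fail even when $p>0$. Its hypotheses hold when $K=S$ consists of four commodities of value $C/3$, with $q=2$, $p=1$ and $r=3$, but every tight point then has $Y_e=1$.

## 4. Concluding remarks

Under the assumptions of Section 2.1, we have determined exactly which capacitated cutset, flow-cutset and Min Set inequalities define facets of the CMLND-U polytope. The answer does not depend on the physical topology. The lifted inequalities (10) and the weighted inequalities (11) supply further facets.

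We do not know whether a cutset inequality with $B^*<B$ always lifts to a facet that implies it when $|K^+|>|\Delta|$. Example 3 suggests using arc-dependent coefficients there. The case of few subbands, where the physical layer matters, is also open. We have not tested the new inequalities computationally.

## References

[1] A. Atamtürk. On capacitated network design cut-set polyhedra. *Mathematical Programming*, 92:425–437, 2002.

[2] A. Atamtürk and D. Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, 92:315–333, 2002.

[3] E. Balas. Facets of the knapsack polytope. *Mathematical Programming*, 8:146–164, 1975.

[4] E. Balas and E. Zemel. Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34:119–148, 1978.

[5] A. Benhamiche, A. R. Mahjoub, N. Perrot, and E. Uchoa. Unsplittable non-additive capacitated network design using set functions polyhedra. *Computers & Operations Research*, 66:105–115, 2016.

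[6] A. Benhamiche, A. R. Mahjoub, N. Perrot, and E. Uchoa. Polyhedral study for the capacitated multi-layer network design with unsplittable demands. Cahier du LAMSADE 390, 2019.

[7] A. Benhamiche, A. R. Mahjoub, N. Perrot, and E. Uchoa. Capacitated multi-layer network design with unsplittable demands: polyhedra and branch-and-cut. *Discrete Optimization*, 35:100555, 2020.

[8] D. Bienstock and O. Günlük. Capacitated network design – polyhedral structure and computation. *INFORMS Journal on Computing*, 8:243–259, 1996.

[9] L. Chen, W.-K. Chen, M.-M. Yang, and Y.-H. Dai. An exact separation algorithm for unsplittable flow capacitated network design arc-set polyhedron. arXiv:2009.12550.

[10] S. Chopra, I. Gilboa, and S. T. Sastry. Source sink flows with capacity installation in batches. *Discrete Applied Mathematics*, 85:165–192, 1998.

[11] G. Cornuéjols and F. Harche. Polyhedral study of the capacitated vehicle routing problem. *Mathematical Programming*, 60:21–52, 1993.

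[12] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[13] P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. *Operations Research*, 9:849–859, 1961.

[14] L. M. Greening, S. S. Dey, and A. L. Erera. Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018.

[15] C. Raack, A. M. C. A. Koster, S. Orlowski, and R. Wessäly. On cut-based inequalities for capacitated network design polyhedra. *Networks*, 57:141–156, 2011.

# Appendices

## Appendix A. Proof of Theorem 1

A subband $w$ is *unused* in a solution if all variables with index $w$ are zero.

**Lemma 2.** *The aggregated variables of a solution form a plan. Conversely, given a lean plan and an optimal packing of each $K_e$, there is a solution whose installed subbands carry exactly these bins and in which some subband is unused.*

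*Proof.* The first statement follows from (1)–(3). For the second, partition $A_1$ into $\chi$ classes as in Section 2.1, and reserve a separate set of $BP(K)$ subbands for each class. Put the bins of $K_e$ on distinct subbands reserved for the class of $e$, and route these subbands along the physical path of $e$. Paths within a class are arc-disjoint, so (5) holds. Since $|W|>\chi BP(K)$, some subband is unused. □

Since $\beta\ge0$, the left-hand side of (6) is minimized over $Q$ at a lean plan. By Lemma 2, its minimum over $P$ is the same. So (6) is valid for $P$ if and only if it is valid for $Q$. If it is valid, a tight plan can be made lean and kept tight by decreasing only variables $Y_e$ with $\beta_e=0$.

**Lemma 3.** *Let (6) be valid and have a tight plan; the inequality $0\ge0$ is allowed. Suppose that no nonzero equation of the form $\bar\lambda\cdot X_e+\bar\mu Y_e=0$ holds at all tight plans. Then every equation satisfied by all tight solutions is an equation in the aggregated variables, and it holds at all tight plans.*

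*Proof.* Let the equation be $\lambda x+\mu y+\nu z=\xi$. Permuting $W$ maps tight solutions to tight solutions. By Lemma 2, any given $w$ is therefore unused in some tight solution. Setting one variable $z^{ew}_a$ to 1 in that solution keeps it feasible and tight. Hence $\nu=0$. If $\beta_e=0$, we may also install $w$ on $e$, with a physical path and no traffic. Hence
$$\mu_{ew}=0\quad\text{for all }w\in W\text{ whenever }\beta_e=0.\tag{A.1}$$

Fix $e$ and $w\ne w'$. Put $\bar\lambda_k=\lambda^k_{ew}-\lambda^k_{ew'}$ and $\bar\mu=\mu_{ew}-\mu_{ew'}$. Take a lean tight plan, an optimal packing of $K_e$, and a bin $c$ of this packing. By Lemma 2 and a permutation of $W$, some tight solution carries $c$ on $(e,w)$ and leaves $w'$ unused. Move this bin and its physical path from $(e,w)$ to $(e,w')$. The result is again a tight solution, so $\bar\lambda(c)+\bar\mu=0$. Summing over the bins gives
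$$\bar\lambda\cdot X_e+\bar\mu Y_e=0$$
at every lean tight plan, and so by (A.1) at every tight plan. The hypothesis yields $\bar\lambda=0$ and $\bar\mu=0$.

Thus the coefficients do not depend on $w$, and the equation is one in $(X,Y)$. It holds at all lean tight plans by Lemma 2, and at all tight plans by (A.1). □

*Dimension.* Take the plan with $K_e=K$ and $Y_e=|K|$ for all $e$. It remains a plan if one $Y_e$ is increased. Since $|V_1|\ge3$, it also remains a plan if one $X^k_e$ is set to zero. So $Q$ is full dimensional. Lemma 3, applied to $0\ge0$, shows that $P$ is full dimensional too.

*Part (a).* Suppose that (6) defines a facet of $Q$ and is not decomposable. Every equation holding at its tight plans is a multiple of (6), so the hypothesis of Lemma 3 is met. By that lemma, every equation holding at the tight solutions is a multiple of (6). Thus (6) defines a facet of $P$.

Conversely, suppose that (6) defines a facet of $P$. An equation holding at all tight plans holds at all tight solutions, so (6) defines a facet of $Q$. Suppose that it has the form $\alpha_e\cdot X_e+\beta_eY_e\ge0$. For every bin $c$ there is a plan with $K_e=c$ and $Y_e=1$, so $\alpha_e(c)+\beta_e\ge0$. Hence
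$$\sum_{k\in K}\alpha^k_ex^k_{ew}+\beta_ey_{ew}\ge0$$
is valid for $P$ for each $w$. Then (6) is the sum of $|W|\ge2$ linearly independent valid inequalities, a contradiction.

*Part (b).* The restriction of a plan to $E$ is an $E$-plan. Conversely, extend an $E$-plan by setting $K_f=K$ and $Y_f=|K|$ for $f\notin E$. We check that this is a plan. If $E$ is a single arc, every commodity has a path avoiding it. If $E=\Delta$, a commodity $k\notin K^+$ can use the arc $(o_k,d_k)\notin\Delta$. A commodity $k\in K^+$ lies on some $(u,v)\in\Delta$, and can follow $o_k,u,v,d_k$, with repeated nodes omitted. So $Q_E$ is the projection of $Q$, and is full dimensional. It also follows that if (6) defines a facet of $Q$, it defines a facet of $Q_E$.

Now let (6) define a facet of $Q_E$, and consider an equation holding at all tight plans. Let $f\notin E$. We can increase $Y_f$ in a tight plan, so its coefficient is zero.

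Given $k$, choose a path from $o_k$ to $d_k$ that avoids $f$ and has at most two arcs. It has at most one arc in $E$, since two consecutive arcs cannot both leave $T$. If it has such an arc $e$, choose a tight $E$-plan with $X^k_e=1$. One exists because $\beta\ne0$, so that $X^k_e=0$ is not a multiple of (6). Otherwise choose any tight $E$-plan. Its extension remains a tight plan when $k$ is removed from $K_f$, so the coefficient of $X^k_f$ is zero.

The equation therefore involves only $E$ and holds at all tight $E$-plans. Hence it is a multiple of (6). □

## Appendix B. Proof of Theorem 3

All covers in this appendix are covers of $K^+$. Given $\alpha$, put
$$h(c)=1-\alpha(c),\qquad h(\mathcal C)=\sum_{c\in\mathcal C}h(c),\qquad\gamma=B-\alpha(K^+).$$
The constraint that a cover $\mathcal C$ imposes on $\alpha$ reads $h(\mathcal C)\ge\gamma$. We call $\mathcal C$ *tight* if equality holds. Every optimal packing of $K^+$ is tight.

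A cover is *minimal* if no bin can be deleted from it. Each of its bins then contains a commodity of $K^+$ that lies in no other bin, so it has at most $|K^+|$ bins. A cover is *basic* if it is minimal, or if it consists of an optimal packing of $K^+$ and one more bin.

Covers of the second kind impose $h(c)\ge0$ for every bin $c$. Every cover contains a minimal one, so the finitely many basic covers define $\mathcal A$. Thus $\mathcal A$ is a polyhedron. It contains 0 and satisfies $\alpha_k\le1$ for all $k$, so it has a vertex.

Let $\alpha$ be a vertex. The vectors $m(\mathcal C)-\varepsilon$ of the tight basic covers span $\mathbb R^K$. So for each $k$, some tight cover has $m_k>\varepsilon_k$. Deleting one copy of $k$ leaves a cover with $h$-value $\gamma+\alpha_k$. Hence $\alpha_k\ge0$.

Assume from now on that $B\ge2$ and $|K^+|\le|\Delta|$. By Theorem 1 we may work in $Q_\Delta$. Every basic cover has a placement: the bins of a minimal cover go on distinct arcs, and a cover of the second kind needs only two arcs. Therefore (10) is valid if and only if $\alpha\in\mathcal A$.

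*Necessity.* If $\alpha\in\mathcal A$ is not a vertex, then (10) is the average of two non-proportional valid inequalities. Next, $\gamma\ge0$, since $\gamma$ is the $h$-value of an optimal packing. If $\gamma=0$, then (10) is the sum over $e\in\Delta$ of the inequalities $Y_e\ge\alpha\cdot X_e$, which are valid because $h\ge0$. In neither case does (10) define a facet.

*Sufficiency.* Let $\alpha$ be a vertex with $\gamma>0$, and let (9) hold at all tight $\Delta$-plans. Put $g_e(c)=\lambda_e(c)+\mu_e$. At a placement, the left-hand side of (9) is the sum of the values $g_e(c)$ over the bins $c$, where $e$ is the arc carrying $c$.

**Lemma 4.** *If $c$ belongs to a tight basic cover, then $g_e(c)=g_f(c)$ for all distinct $e,f\in\Delta$.*

*Proof.* Suppose that some tight cover has a placement in which $c$ is on $e$ and all bins on $f$ are disjoint from $c$. Moving $c$ to $f$ then proves the claim. There are four cases.

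*Case 1: $c$ belongs to an optimal packing of $K^+$.* Place the whole packing on $e$, and move $c$.

*Case 2: the cover is an optimal packing together with $c$.* Compare the placement that has $c$ on $e$ and the packing on $f$ with the reverse placement. By Case 1, the packing contributes equally to both.

*Case 3: the cover is minimal and has fewer than $|\Delta|$ bins.* Place its bins on distinct arcs, with $c$ on $e$ and nothing on $f$, and move $c$.

*Case 4: the cover $\mathcal C$ is minimal and $|\mathcal C|=|K^+|=|\Delta|$.* Each bin then contains exactly one commodity of $K^+$. Write $\mathcal C=\{c_k:k\in K^+\}$, with $k\in c_k$. Let $b_1,\dots,b_B$ be an optimal packing of $K^+$, and form the covers
$$\mathcal C_i=\{c_k:k\in b_i\}\cup\{b_j:j\ne i\},\qquad i\in[B].$$
The numbers
$$h(\mathcal C_i)-\gamma=\sum_{k\in b_i}h(c_k)-h(b_i)$$
are nonnegative, and their sum is $h(\mathcal C)-\gamma=0$. So every $\mathcal C_i$ is tight.

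Choose $i$ with $c\cap K^+\subseteq b_i$. Since $B\ge2$, we have $|b_i|<|\Delta|$. Place the bins $c_k$, $k\in b_i$, on distinct arcs other than $f$, with $c$ on $e$. Place the bins $b_j$, $j\ne i$, on $f$. They are disjoint from $c$, so $c$ can be moved to $f$. □

By Lemma 4, the vector $(\lambda_e-\lambda_f,\mu_e-\mu_f)$ is orthogonal to $(m(\mathcal C),|\mathcal C|)$ for every tight basic cover $\mathcal C$. These points lie in the hyperplane
$$H=\{(m,n)\in\mathbb R^K\times\mathbb R:\ n-\alpha\cdot m=\gamma\}.$$
They include $(\varepsilon,B)$, and the vectors $m(\mathcal C)-\varepsilon$ span $\mathbb R^K$, so their affine hull is $H$. Since $\gamma\ne0$, their linear hull is the whole space. Hence $(\lambda_e,\mu_e)$ equals one vector $(\lambda,\mu)$ for all $e\in\Delta$.

The equation $\lambda\cdot m+\mu n=\xi$ holds at all these points, and so on $H$. Thus (9) is a multiple of (10). □

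## Appendix C. Proof of Theorem 4

Inequality (11) involves at least two arcs, so by Theorem 1 we may work in $Q_\Delta$. For $U\subseteq K$, put
$$\varphi(U)=BP(U)+\pi(S\setminus U).$$
Consider a $\Delta$-plan, and let $U=\bigcup_{e\in F}K_e$. The left-hand side of (11) is at least $\varphi(U)$. Equality holds if and only if
$$Y(F)=BP(U),\qquad X^k(\overline F)=0\ \ (k\in S\cap U),\qquad X^k(\overline F)=1\ \ (k\in S\setminus U).\tag{C.1}$$

For $U\subseteq K$, $e\in F$ and $f\in\overline F$, let $\Pi(U,e,f)$ be the $\Delta$-plan that has an optimal packing of $U$ on $e$, an optimal packing of $K\setminus U$ on $f$, and nothing else. It attains $\varphi(U)$.

Hence (11) is valid and has a tight point exactly when $\gamma=\min\varphi$. This holds if (11) defines a facet, and it also holds under (i) and (iii). So we assume it, and call $U$ *extremal* if $\varphi(U)=\gamma$. The inequality
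$$Y+\sum_{k\in S}\pi_k(1-X^k)\ge\gamma\tag{C.2}$$
is then valid for $R$. Its tight integer points correspond to the extremal sets $U$, with $Y=BP(U)$. Since $\gamma$ is the minimum of $\varphi$, we also have:

$(*)$ If $U$ is extremal and $j\in U\setminus S$, then $U\setminus\{j\}$ is extremal and $BP(U\setminus\{j\})=BP(U)$.

*Necessity.* Let $k$ be the largest commodity of $S$. Since $X^k(\Delta)=1$ is not a multiple of (11), some tight plan has $X^k(\Delta)\ge2$. Let $U$ be its extremal set. By (C.1), $k$ lies on two arcs of $F$, so $|F|\ge2$. By Lemma 1(b), $U$ has room for $k$. By Lemma 1(c), it has room for every $j\in S$.

If some $j\in S$ were outside $U$, we would have $\varphi(U\cup\{j\})=\gamma-\pi_j<\gamma$. So $S\subseteq U$, and
$$\gamma=BP(U)\ge BP(S)=\varphi(S)\ge\gamma.$$
This proves (i). The $BP(S)$ bins on $F$ cover $S$, and two of them contain $k$. So Lemma 1(b) gives (ii).

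For (iii), let $\lambda\cdot X+\mu Y=\xi$ hold at the tight points of (C.2). Let $j\notin S$ and $e\in F$. Some tight $\Delta$-plan has $X^j_e=1$, so $j$ lies in an extremal set. By $(*)$, $\lambda_j=0$. Now (C.1) shows that
$$\mu Y(F)+\sum_{k\in S}\lambda_k\bigl(1-X^k(\overline F)\bigr)=\xi$$
holds at all tight $\Delta$-plans. This equation is a multiple of (11), so $\lambda=-\mu\pi$ and $\xi=\mu(\gamma-\pi(S))$. Thus (C.2) defines a facet of $R$.

*Sufficiency.* Let (9) hold at all tight $\Delta$-plans. For $f\in\overline F$ we can increase $Y_f$, so $\mu_f=0$.

Let $j\notin S$. By (iii), $j$ lies in an extremal set $U$. In $\Pi(U,e,f)$, increase $Y_f$ by one and add $j$ to $K_f$. The plan stays tight, so $\lambda^j_f=0$ for all $f\in\overline F$.

Next, for every $k\in K$ some extremal set $U$ has room for $k$. For $k\in S$, take $U=S$ and use (i), (ii) and Lemma 1(c). For $k\notin S$, remove $k$ from an extremal set containing it, and use $(*)$ and Lemma 1(a).

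Given $e\in F$, put the bin with space for $k$ on $e$, and the rest of that optimal packing of $U$ on a second arc of $F$. Put $K\setminus U$ on an arc of $\overline F$. This plan is tight, and it remains a tight plan when $k$ is added to $K_e$. Hence $\lambda_e=0$ for all $e\in F$.

At $\Pi(U,e,f)$, equation (9) now reads
$$\mu_eBP(U)+\lambda_f(S\setminus U)=\xi,$$
and this holds for all extremal $U$. By (iii), $\lambda_f=\mu_e\pi$ and $\xi=\mu_e\gamma$, for all $e\in F$ and $f\in\overline F$. As $\gamma>0$, equation (9) is a multiple of (11). □

## Appendix D. Proof of Theorem 5

We have $p^*\ge0$, and (12) is decomposable exactly when $p=0$. By Theorem 1, it suffices to prove the statement about $R$. Condition (i) says that (12) is valid and has a tight point, so we assume it. Call $U\subseteq K$ *tight* if
$$|U\cap S|-q\,BP(U)=p.$$
The tight integer points of $R$ correspond to the tight sets $U$, with $Y=BP(U)$.

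Two operations cannot increase $BP(U)$ and do not change $|U\cap S|$:

- deleting a commodity outside $S$;
- replacing a commodity of $U\cap S$ by one of $S\setminus U$ with a smaller index.

By validity, both preserve tightness, and hence also the value of $BP$ on tight sets. In particular, if $U$ is tight, then $r=|U\cap S|$ is a level and $[r]\cup(U\setminus S)$ is tight.

It follows that $k\notin S$ lies in a tight set if and only if $BP([r]\cup\{k\})=BP([r])$ for some level $r$. This holds for all $k\notin S$ exactly when (ii) holds. If (ii) fails, the face satisfies $X^k=0$ for some $k$, and is not a facet.

Assume (ii). By the first operation, every equation of the face has coefficient zero on $X^k$ for all $k\notin S$. Subtracting a multiple of (12) removes $Y$. So (12) defines a facet if and only if no nonzero $\lambda\in\mathbb R^S$ makes $\lambda(U)$ constant over the tight sets $U\subseteq S$.

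**Lemma 5.** *The value $\lambda(U)$ is constant over the tight sets $U\subseteq S$ if and only if $\lambda$ is constant on each block and $\lambda(I)=0$ for each segment $I$.*

*Proof.* Suppose that $\lambda(U)$ is constant. Comparing $[r_i]$ with $[r_{i+1}]$ gives $\lambda(I)=0$ for each segment $I$. If $j$ and $j+1$ are linked, some set $U(r,j)$ is tight. It contains $j+1$ and not $j$. Replacing $j+1$ by $j$ gives another tight set, so $\lambda_j=\lambda_{j+1}$.

For the converse, let $j$ and $j+1$ be unlinked, and let $U=\{u_1<\dots<u_r\}\subseteq S$ be tight. We claim that
$$|U\cap[j]|=\min(r,j).$$
If not, then $0<r<s$ and $u_{\min(r,j)}\ge j+1$. We always have $u_i\ge i$. If $j\le r$, we also get $u_i\ge i+1$ for all $i\ge j$. If $j>r$, we get $u_r\ge j+1$. In both cases the $i$-th element of $U(r,j)$ is at most $u_i$, for every $i$. Hence
$$BP([r])\le BP(U(r,j))\le BP(U)=BP([r]).$$
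As $r$ is a level, $j$ and $j+1$ are linked, a contradiction.

By the claim, $U$ and $[r]$ have the same number of elements in every block. If $\lambda$ is constant on the blocks, then $\lambda(U)=\lambda([r])$. If $\lambda$ also sums to zero on every segment, this value is the same for all levels $r$. □

Let $M$ be the matrix with a row for each segment $I$, a column for each block $J$, and entries $|I\cap J|$. By Lemma 5, (12) defines a facet if and only if $M$ has full column rank.

The bipartite graph of the nonzero entries of $M$ is a forest. Indeed, suppose that it has a cycle, and take an interval on the cycle with the smallest right endpoint. Its two neighbours on the cycle both contain this endpoint. They are two distinct blocks or two distinct segments, which is impossible.

A forest has at most one perfect matching, so the determinant of any square submatrix of $M$ has at most one nonzero term. Therefore $M$ has full column rank if and only if the graph has a matching that covers all blocks. This is condition (iii). □
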